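\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\lead}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\square$\par}
\title{No Algorithm Approximates the Privacy of Pooled Audit Receipts\\Against a Batch of Receipt-Dependent Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A recorder splits a block of independent uniform records between a public receipt and a private pool that permits exact recovery. A reader inspects the receipt, submits one question per record in a single batch, and guesses the block. We prove that no algorithm, given the finite question menu and the pool size, approximates the optimal guessing exponent within any fixed number of bits. This holds for menus with a transitive symmetry group, the hypothesis under which Alpay and Alpay obtain a rate formula for receipt-independent labels. No computable bound exists on the block length needed to come within one bit of the optimum. The proof shows that two entropy inequalities force a binary code to be close to a repetition code on a perfect matching. A suitable menu makes a near-optimal recorder choose several such matchings and checks their local structure. The undecidability theorem for subgroup tests then applies. The alphabets and menus in the reduction are large and depend on the input.
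\end{abstract}

\section{Introduction}
An archive publishes a receipt for a block of events and keeps a short index in confidence. A policy engine later answers one question about each event. The person choosing the questions has already read the receipt. A designer would like to know how much protection a given amount of private storage can buy.

Suppose each record consists of two uniform bits, either bit may be requested, and the pool holds one bit per record. A receipt for a single record leaves at most two candidates. The reader requests a bit on which they differ and always wins. With two records the recorder has four private states. It can publish the second record and a random three-element set containing the first. The reader now wins with probability $2/3$. Pooling helps, and the question is how far longer blocks can take it.

Alpay and Alpay [1] introduced this model. For symmetric fact spaces their Theorem~5 expresses the limiting leakage rate as a finite optimization, provided that the labels are chosen independently of the receipt coins. They observe that a chooser who sees the receipt can defeat their construction. They also solve several receipt-dependent games for a single record. The case left between these results is a pooled block facing receipt-dependent labels. We show that it has no computable solution.

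\subsection{Security experiment}
A \emph{game} consists of a finite set $X$ of facts, a finite nonempty menu $\mathcal F$ of maps on $X$, and an integer $k\ge1$. The block $x\in X^t$ is uniform. A randomized recorder emits a finite receipt and retains one of $k^t$ private states. Together these must determine $x$ without error. Equivalently, each receipt is compatible with at most $k^t$ blocks.

The reader sees the receipt and chooses $f=(f_1,\ldots,f_t)\in\mathcal F^t$. It receives $f(x)=(f_1(x_1),\ldots,f_t(x_t))$ and makes one guess of $x$. There are no follow-up questions. Let $M_t$ be the infimum over recorders of the best reader's success probability. The optimal exponent is
\[
 \Lambda=\lim_{t\to\infty}-t^{-1}\log M_t .
\]
Logarithms have base two and $h$ is binary entropy. A game is \emph{homogeneous} if some group acts transitively on $X$ and permutes the menu up to relabeling of answers. Its answer cells then satisfy the symmetry hypothesis of [1, Thm.~5].

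\lead{Theorem 1} There is an algorithm that takes a Turing machine $\mathcal M$ and an integer $g\ge1$ and returns a homogeneous game and an integer $\theta$ such that
\[
 \Lambda\ge\theta+g\quad\text{if $\mathcal M$ halts},\qquad
 \Lambda\le\theta\quad\text{if $\mathcal M$ does not halt}.
\]

Section~2 reduces the game to a problem about supports and draws the consequences. Section~3 expresses halting through local constraints on perfect matchings. Section~4 shows how entropy inequalities force a matching, and Section~5 uses them to check the constraints. Section~6 places all the checks in one menu. The difficulty there is that the reader may run different checks on different records.

\section{From receipts to supports}
For nonempty $A\subseteq X^t$ put
\[
 L(A)=\max_{f\in\mathcal F^t}|f(A)|,\qquad
 R_t=\max_{1\le|A|\le k^t}\log\frac{|A|}{L(A)} .
\]
\lead{Lemma 2} In a homogeneous game, $2^{-R_t}/(1+t\ln k)\le M_t\le2^{-R_t}$. Consequently $\Lambda=\lim_tR_t/t=\sup_tR_t/t$.

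\lead{Proof} Sort the posterior at a receipt as $p_1\ge p_2\ge\cdots$. It has at most $k^t$ atoms, so some $m$ has $p_m\ge1/(m(1+t\ln k))$. Let $A$ consist of the $m$ heaviest blocks. A batch attaining $L(A)$ succeeds with probability at least $L(A)p_m$. This gives the lower bound.

Conversely, let the symmetry group act separately on each record. Publish a uniform group element that carries $A$ to a set containing $x$, and retain the rank of $x$ in that set. The posterior is uniform on the set, so the optimal success is $L(A)/|A|$. Finally $L(A\times A')=L(A)L(A')$, which makes $R_t$ superadditive.\done

\lead{Corollary 1} The following hold for the class of homogeneous games.
\begin{enumerate}
\item No algorithm approximates $\Lambda$ within any fixed additive error. In particular, $\Lambda$ has no single-letter formula that can be evaluated to arbitrary accuracy.
\item No computable function of the game bounds the block length needed to attain exponent $\Lambda-1$.
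\item If ZFC is consistent, then for every $g$ there are an explicit game and an integer $\theta$ such that $\Lambda\le\theta$ is true and ZFC does not prove $\Lambda<\theta+g$.
\end{enumerate}

\lead{Proof} The first statement is immediate from Theorem~1. Repeating a recorder on independent blocks preserves its exponent. A bound as in the second statement would therefore give a computable $t$, a large multiple of all lengths up to the bound, with $\Lambda-2\le R_t/t\le\Lambda$. Enumeration computes $R_t$, which contradicts the first statement. For the third, apply Theorem~1 to a machine that searches for a contradiction in ZFC, and use G\"odel's second incompleteness theorem.\done

\section{A halting problem about perfect matchings}
We use the following theorem of Bowen, Chapman, Lubotzky and Vidick [2, Thms.~7.3 and 7.4 and the proof of Cor.~7.5], completed in [3]. It is also recorded in [5, Prop.~2].

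\lead{The gap for subgroup tests} From $\mathcal M$ one can compute a finite set of generators, a finite set $W$ of words in their free group, a family of accepted subsets of $W$, and a rational $\gamma>0$ with the following property. Assign to each generator a permutation of a common nonempty finite set. Say that a point \emph{passes} if the set of words of $W$ fixing it is accepted. If $\mathcal M$ halts, some assignment makes every point pass. Otherwise at least a $\gamma$ fraction of the points fail under every assignment.

\medskip
The cited tests draw one challenge at random. We require all their challenges at once, which preserves both conclusions.

For a finite set $\Sigma$ of colours, a \emph{$\Sigma$-graph} is a nonempty finite set with one perfect matching of each colour. Parallel edges are allowed. Write $s(v)$ for the partner of $v$ in colour $s$. A \emph{constraint} consists of a nonempty set $\Gamma\subseteq\Sigma$ and a finite list of allowed isomorphism types of connected $\Gamma$-graphs. Given several constraints, call a vertex \emph{bad} if for one of them its $\Gamma$-component is not allowed.

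\lead{Lemma 3} From $\mathcal M$ one can compute $\Sigma$, finitely many constraints and a rational $\delta_0>0$ with the following property. If $\mathcal M$ halts, some bipartite $\Sigma$-graph has no bad vertex. Otherwise at least a $\delta_0$ fraction of the vertices of every $\Sigma$-graph are bad.

\lead{Proof} Replace each generator by a product $ss'$ of two new letters, and its inverse by $s's$. Let $\Sigma_0$ be the set of letters. The words of $W$ now have even length, at most some $R\ge1$. Put $D_0=(|\Sigma_0|+1)^{2R}$.

The colours are the letters, a reference colour $*$, and for each $c\in[D_0]$ two colours $\mathrm{ctr}_c,\mathrm{inn}_c$ and a copy $s_c$ of every letter $s$. Call $v$ a \emph{$c$-centre} if $\mathrm{ctr}_c(v)=*(v)$, and \emph{$c$-inner} if $\mathrm{inn}_c(v)=*(v)$. Each constraint below allows the components with at most $4D_0$ vertices that have the stated property.
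\begin{itemize}
\item For $\Gamma=\{*\}\cup\{\mathrm{ctr}_c:c\in[D_0]\}$: every vertex is a $c$-centre for some $c$.
\item For $\Gamma=\{*,\mathrm{inn}_c,s,s_c\}$: every $c$-inner vertex has $s_c(v)=s(v)$.
\item For $\Gamma=\{*,\mathrm{ctr}_c,\mathrm{inn}_c\}\cup\{s_c:s\in\Sigma_0\}$: every $c$-centre passes when the words are read in the colours $s_c$. Every vertex reached from a $c$-centre in fewer than $R$ steps of these colours is $c$-inner.
\end{itemize}
Suppose no bad vertex lies within $\Sigma_0$-distance $R$ of $v$. Then $v$ is a $c$-centre for some $c$. By induction, walks from $v$ of length at most $R$ in the colours $s_c$ agree with those in the letters $s$. Thus $v$ passes for the permutations $ss'$. A bad vertex affects at most $D_0$ points, so $\delta_0=\gamma/D_0$ works.

Now take an assignment on $V_0$ for which every point passes. Write each permutation as a product of two involutions, possibly with fixed points. Greedily divide $V_0$ into $D_0$ classes so that distinct points within distance $2R$ lie in different classes. The radius-$R$ balls about the points of one class are disjoint. On $V_0\times\F^2$ define
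\[
 s(v,z)=(sv,z+e_1),\qquad *(v,z)=(v,z+e_2),\qquad \iota(v,z)=(v,z+e_1).
\]
Let $\mathrm{ctr}_c$ equal $*$ above class $c$. Let $\mathrm{inn}_c$ equal $*$ above the points at distance less than $R$ from that class. Let $s_c$ equal $s$ above $v$ when $v$ and $sv$ lie in the same ball of class $c$. Everywhere else these colours equal $\iota$.

All the maps are involutions that change $z_1+z_2$, so they are perfect matchings of a bipartite graph. Every constrained component lies above a point, a pair $\{v,sv\}$ or a ball. An even word fixes $(v,z)$ exactly when it fixes $v$. Hence all constraints hold.\done

\section{Two inequalities that force a matching}
For a random vector $\xi\in\{0,1\}^N$, let $S$ be an independent random set that contains each index independently with probability $p$. Put
\[
 f_\xi(p)=H(\xi_S\mid S)/N .
\]
If each edge of a perfect matching carries an independent uniform bit, copied to both ends, then $f_\xi(p)=p-p^2/2$. This vector also satisfies, with $\eps=0$,
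\begin{equation}
 I(\xi;Z)\ \ge\ \frac12\sum_{j}\big(1-H(\xi_j\mid Z)\big)-\eps N
 \quad\text{for every finite random variable }Z.\label{eq:two}
\end{equation}
The next lemma says that these two properties nearly characterize it. No linearity is assumed.

\lead{Lemma 4} For any $\eps\ge0$, condition (\ref{eq:two}) implies $f_\xi(p)\ge(1/2-\eps)(2p-p^2)$. Suppose in addition that $0<\alpha\le1/2$, $0<\eps\le(\alpha/3)^8$ and
\begin{equation}
 f_\xi(\alpha)\le\alpha-\alpha^2/2+\eps .\label{eq:low}
\end{equation}
Then there are a function $Z$ of $\xi$ and a matching $M=M(Z)$ on $[N]$ such that $Z$ determines $\xi_i+\xi_j\pmod2$ on every edge of $M$, and
\[
 H(Z)+\E(N-2|M|)=O(\eps^{1/64}N).
\]
The implied constants here and in the proof are absolute.

\paragraph{The erasure profile.} Let $O$ be any finite variable jointly distributed with $\xi$, and take $S$ independent of both. Put $f_O(p)=H(\xi_S\mid S,O)/N$ and $c=1/2-\eps-I(\xi;O)/N$. Differentiation gives $Nf_O'(p)=\sum_jH(\xi_j\mid\xi_{S\setminus j},S,O)$. Hence $\sum_jH(\xi_j\mid\xi_S,S,O)=(1-p)Nf_O'(p)$. With $Z=(O,S,\xi_S)$, condition (\ref{eq:two}) reads $(1-p)f_O'+2f_O\ge2c$. Thus $(f_O(p)-c)/(1-p)^2$ is nondecreasing, and
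\begin{equation}
 f_O(p)\ge\big(1/2-\eps-I(\xi;O)/N\big)(2p-p^2).\label{eq:ode}
\end{equation}
A constant $O$ gives the first assertion. The same monotonicity and (\ref{eq:low}) give $f_\xi(p)=p-p^2/2+O(\eps)$ on $[0,\alpha]$.

Put $\eta=\eps^{1/8}$. We may assume that $\eta$ is below any fixed constant. From now on $p\in[\eta,2\eta]$. The function $f_\xi$ is concave, so difference quotients of step $\eta^4$ give $f_\xi'(p)=1-p+O(\eta^4)$.

\paragraph{Posteriors are nearly blank or nearly certain.} Write the bits as signs. Set
\[
 m_j=\E[\xi_j\mid S,\xi_S],\qquad \bar m_j=\E[\xi_j\mid S,\xi_{S\setminus j}].
\]
Let $\av{\cdot}$ average over $\xi$, $S$ and a uniform index $j$. The function $\phi(m)=1-h((1+m)/2)$ has an expansion $\sum_{r\ge1}\phi_rm^{2r}$ with positive coefficients of sum one and $\phi_1>1/2$. We have
\[
 \av{\phi(m_j)}=1-(1-p)f_\xi'(p)=2p-p^2+O(\eta^4).
\]
Let $O$ consist of an independent random set of density $\eta^4$ and the signs on it, each flipped independently with probability $1/4$. Then $I(\xi;O)\le\eta^4\phi(1/2)N$. By (\ref{eq:ode}),
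\[
 I(\xi_S;O\mid S)/N=f_\xi(p)-f_O(p)\le(2p-p^2)\eta^4\phi(1/2)+O(\eps).
\]
Independent flips cannot decrease entropy. Subadditivity therefore bounds the left side below by
\[
 f_\xi(\eta^4)-\eta^4\big(1-\av{\phi(m_j/2)}\big)=\eta^4\av{\phi(m_j/2)}-O(\eps).
\]
It follows that $\av{\phi(m_j/2)/\phi(1/2)-\phi(m_j)}\le O(\eta^4)$. On the other hand,
\[
 \frac{\phi(m/2)}{\phi(1/2)}-\phi(m)
 =\sum_{r\ge2}\phi_r\Big(1-\frac{4^{-r}}{\phi(1/2)}\Big)(m^2-m^{2r}),
\]
and $\phi(1/2)>1/16$. Hence $\av{m_j^2-m_j^4}=O(\eta^4)$. The bound $h(q)\le2\sqrt{q(1-q)}$ gives $0\le m^2-\phi(m)\le\sqrt{m^2-m^4}$. Finally, $m_j=\xi_j$ when $j\in S$ and $m_j=\bar m_j$ otherwise. We conclude that
\begin{equation}
 \av{\bar m_j^2-\bar m_j^4}=O(\eta^4),\qquad
 \av{F(\bar m_j)}=p+O(\eta^2)\quad\text{for }F(m)=m^2,\ m^4,\ \phi(m).\label{eq:mom}
\end{equation}

\paragraph{The revealed coordinates depend on the sample.} Draw $\xi'$ independently from the posterior of $\xi$ given $(S,\xi_S)$. Each of $\xi,\xi'$ is independent of $S$. The chain rule gives
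\[
 I(\xi;\xi')=I(\xi;\xi'\mid S)-I(S;\xi,\xi'),
\]
and the first term is at most $pN$. Let $e_j=\Pr[\xi_j=\xi'_j]$. The average of the $e_j$ is $(1+\av{m_j^2})/2=1/2+O(\eta)$. Membership of $j$ in $S$ forces agreement at $j$. The membership indicators are independent, so
\[
 I(S;\xi,\xi')\ge\sum_jI(\mathbf 1_{j\in S};\mathbf 1_{\xi_j=\xi_j'})\ge\sum_jp\log(1/e_j)\ge pN(1-O(\eta)).
\]
Thus $I(\xi;\xi')=O(\eta^2N)$.

Write $\E_S$ for expectation over $S$ alone. The posterior mean $\E[\xi_j\mid\xi']$ is the function $\E_Sm_j$ evaluated at $\xi'$. Apply (\ref{eq:two}) with $Z=\xi'$ and use $\phi(m)\ge m^2/2$. This gives $\av{(\E_Sm_j)^2}=O(\eta^2)$. Since $\E_Sm_j=p\xi_j+(1-p)\E_S\bar m_j$, we obtain the first of the estimates
\begin{equation}
 \av{(\E_S\bar m_j)^2}=O(\eta^2),\qquad \av{(\E_S\bar m_j^2)^2}=O(\eta^2).\label{eq:flat}
\end{equation}
The second follows from it, because $\av{(\bar m_j^2-\xi_j\bar m_j)^2}=\av{\bar m_j^2-\bar m_j^4}$.

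\paragraph{No small event carries the increments.} For $i\ne j$ let $m$ and $m'$ be the values of $\bar m_j$ at $S\setminus i$ and $S\cup i$. Define
\[
 \nabla_{ij}=m'-m,\qquad B_F(i,j)=F(m')-F(m)-F'(m)\nabla_{ij}\ge0,
\]
with $B_F=0$ when $|m|=1$. The linear term has mean zero. Hence $\av{\sum_iB_F(i,j)}$ is the derivative of $\av{F(\bar m_j)}$ in $p$.

Now draw $p$ uniformly from $[\eta,2\eta]$ and include it in $\av{\cdot}$. Let $\sum'$ restrict the sum over $i\ne j$ to the event $i,j\notin S$. For each $p$ this multiplies the mean by $(1-p)^2$. Integrating the derivative and using (\ref{eq:mom}) gives
\begin{equation}
 \av{\textstyle\sum_iB_F}=1+O(\eta),\qquad \av{\textstyle\sum'B_F}=1+O(\eta)
 \qquad(F=m^2,\ m^4,\ \phi).\label{eq:inc}
\end{equation}
For $F=m^2$ the summand is $\nabla_{ij}^2$.

Fix $p,\xi,j$ and expand $\bar m_j$ in the $p$-biased Fourier basis in $S$. Let $W_r$ be its weight on degree $r$. Then
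\[
 \operatorname{Var}_S\bar m_j=\sum_{r\ge1}W_r,\qquad
 \sum_i\E_S\nabla_{ij}^2=\frac{\sum_rrW_r}{p(1-p)},\qquad
 \sum_i(\E_S\nabla_{ij})^2=\frac{W_1}{p(1-p)}.
\]
Use $r\le2(r-1)$ for $r\ge2$, together with (\ref{eq:mom})--(\ref{eq:inc}). The result is
\[
 \Big\langle\sum_i(\nabla_{ij}-\E_S\nabla_{ij})^2\Big\rangle
 \le2\Big\langle\sum_i\nabla_{ij}^2-\frac{\operatorname{Var}_S\bar m_j}{p(1-p)}\Big\rangle=O(\eta).
\]
Also $W_1\le\E_S\bar m_j^2$, so $\sum_i(\E_S\nabla_{ij})^2$ has second moment $O(1)$ by (\ref{eq:flat}). By Cauchy--Schwarz, every weight $\chi=\chi(p,\xi,S,j)\in[0,1]$ satisfies
\begin{equation}
 \av{\chi\textstyle\sum_i\nabla_{ij}^2}=O\big(\eta+\av{\chi^2}^{1/2}\big).\label{eq:ui}
\end{equation}

\paragraph{Extracting the pairs.} For $i,j\notin S$ we have $m=m_j$. Direct expansion gives $B_{m^2}-B_{m^4}=\nabla_{ij}^2(1-m'^2+O(|m|))$. Combine (\ref{eq:inc}) with (\ref{eq:ui}) at $\chi=|\bar m_j|$ to get
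\[
 \av{\textstyle\sum'\nabla_{ij}^2(1-m'^2+|m|)}=O(\sqrt\eta).
\]
Put $\zeta=\eta^{1/4}$. Call an ordered pair outside $S$ a \emph{jump} if $|m|\le\zeta$ and $1-m'^2\le\zeta$. Other pairs contribute $O(\zeta)$ to $\av{\sum'\nabla_{ij}^2}$. The expected number of jumps is therefore at least $(1-O(\zeta))N$.

Each jump has $B_\phi\ge1-O(\sqrt\zeta)$. By (\ref{eq:inc}), the other pairs contribute $O(\sqrt\zeta)$ to $\av{\sum'B_\phi}$. These include all pairs with $|m_j|>\zeta$. Given $(S,\xi_S)$, the mean of $B_\phi(i,j)$ is the mutual information of $\xi_i$ and $\xi_j$, which is symmetric. So the pairs with $|m_i|>\zeta$ also contribute $O(\sqrt\zeta)$. In expectation at least $(1-O(\sqrt\zeta))N$ jumps have $|m_i|\le\zeta$.

Let $c_{ij}$ be the covariance of $\xi_i,\xi_j$ given $(S,\xi_S)$. Then $|\nabla_{ij}|=|c_{ij}|/(1+\xi_im_i)$. Join $i$ and $j$ when $|m_i|,|m_j|\le\zeta$ and $|c_{ij}|\ge1-3\zeta$. This graph is a function of $(S,\xi_S)$ and contains all the jumps just counted. Its expected number of edges is at least $(1-O(\sqrt\zeta))N/2$. On every edge $|\nabla_{ij}|\ge1/2$, and $\xi_i\xi_j$ has conditional entropy $O(\sqrt\zeta)$.

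Choose a maximal family of disjoint three-vertex paths in the graph, with $q$ members. For each $p$, apply (\ref{eq:two}) to $(S,\xi_S)$ together with all signs on these paths. Averaging gives
\[
 2\eta N+(1+O(\sqrt\zeta))\E q\ \ge\ \tfrac32\E q-\eps N,
\]
so $\E q=O(\eta N)$. The degree of $j$ is at most $4\sum_i\nabla_{ij}^2$. By (\ref{eq:ui}), deleting the vertices of the paths removes $O(\sqrt\eta N)$ edges in expectation. What remains is a matching $M$.

Let $Z$ consist of $\xi_S$ and the products $\xi_i\xi_j$ on $M$. Its entropy given $(p,S)$, plus the expected number of unmatched vertices, is $O(\sqrt\zeta N)$. Fix $(p,S)$ at a value no worse than average. Since $\sqrt\zeta=\eps^{1/64}$, the lemma follows.\done

\section{Checking the matchings through local scores}
Fix the output of Lemma~3, and let $D$ bound the size of every allowed component. An \emph{obstruction} for a constraint is a connected $\Gamma$-graph on at most $D$ vertices that is not allowed, with each vertex marked left or right. There are finitely many up to isomorphism. Let $Y=\F^d$ have the following coordinates.
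\begin{itemize}
\item Each colour $s$ has two \emph{carrier} bits $a_s,b_s$.
\item Each constraint has a \emph{passenger} bit $u_\Gamma$, carried by all colours in $\Gamma$.
\item Each edge $e$ of each obstruction $O$ has a passenger bit $u_{O,e}$, carried by the colour of $e$.
\end{itemize}
For each $s$, and each $u$ that is zero or a passenger carried by $s$, take the three linear forms
\begin{equation}
 a_s,\qquad b_s+u,\qquad a_s+b_s+u .\label{eq:probe}
\end{equation}
List all these \emph{probes} as $\psi_1,\ldots,\psi_T$. Put $\alpha=1/(4T)$ and $J_0=T(\alpha-\alpha^2/2)$.

Given a rational $\eps>0$, fix a finite translation-invariant set of maps $\kappa_0:\F^2\to\mathbb Q$. We require that $2^{2\kappa_0}$ has uniform average at most one, and that every law $\nu$ on $\F^2$ has a member with $\E_\nu\kappa_0\ge(2-H(\nu))/2-\eps/4$. Such a set is obtained by rounding $\frac12\log(4\nu')$ down, for $\nu'$ in a fine grid of positive laws. A \emph{score} is one of the following maps $Y\to\mathbb Q\cup\{-\infty\}$. In the last two, $c$ is either element of $\F$.
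\begin{enumerate}
\item[(S0)] The zero map.
\item[(S1)] The map $\kappa_0(a_s,b_s+u)$, with $s,u$ as in (\ref{eq:probe}).
\item[(S2)] The value $1/D$ if $u_\Gamma=c$, and $-\infty$ otherwise.
\item[(S3)] For a vertex $o$ of an obstruction $O$, the value $1-1/(2|O|)$ if $\sum_{e\ni o}u_{O,e}=c$, and $-\infty$ otherwise.
\end{enumerate}
Let $V$ have $N$ vertices, half left and half right. A score of type (S3) may be used only at vertices on the same side as $o$. For a random $y\in Y^V$ define
\[
 G(y)=\log\max_{(\kappa_v)}\E\,2^{\sum_v\kappa_v(y_v)}\ \ge0,\qquad
 J(y)=\frac{G(y)}N+\sum_{l=1}^Tf_{\psi_l(y)}(\alpha).
\]
The maximum assigns one permitted score to each vertex. Probes act vertex by vertex.

\lead{Proposition 5} One can compute $\eps>0$ from $\mathcal M$ so that the following hold.
\begin{enumerate}
\item If $\mathcal M$ halts, there are $V$ and a subspace $B\subseteq Y^V$ whose uniform law has $G=0$. For each probe there is a perfect matching between the two sides along whose edges the probe is constant throughout $B$.
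\item If $\mathcal M$ does not halt, then $J(y)\ge J_0+\eps/4$ for every $V$ and every law of $y$.
\end{enumerate}

\paragraph{The halting case.} Take the bipartite graph of Lemma~3. Let $B$ consist of the vectors in which $a_s,b_s,u_{O,e}$ are constant on the edges of their colours and $u_\Gamma$ is constant on $\Gamma$-components. Every probe of colour $s$ is constant on $s$-edges.

Fix the scores and condition on all passengers. The carrier bits of one edge occur in at most two scores of type (S1). By Cauchy--Schwarz their factors have mean product at most one. Different edges are independent, so we may discard these scores. The remaining expectation factors over constraints and obstructions. A $\Gamma$-component with $r\ge1$ scores of type (S2) contributes at most $2^{r/D}/2\le1$.

Suppose $r$ vertices use (S3) for one obstruction $O$. Each has a label in $O$ and imposes one linear equation. Each free bit occurs in at most two equations. Join two equations when they share a bit. The left sides in a connected class can have only one dependency, their total sum, and it occurs only if every bit in the class is shared.

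In that case the class is a whole $\Gamma$-component. The labels of $v$ and $s(v)$ lie on the same $s$-edge of $O$. They are marked with opposite sides, so they are its two different ends. The labeling is therefore a covering map onto $O$. The component is allowed and $O$ is not, so the component has at least $2|O|$ vertices. Thus the equations have rank at least $r-r/(2|O|)$, and their contribution is at most one. Hence $G=0$.

\paragraph{The nonhalting case.} Put $g_0=G(y)/N$. Apply the variational inequality $\E_\nu F\le D(\nu\|\mu)+\log\E_\mu2^F$ to the conditional laws of $y$. For every finite variable $Z$ and all scores chosen as functions of $Z$, it gives
\begin{equation}
 \E\sum_v\kappa_v^Z(y_v)\le I(y;Z)+g_0N.\label{eq:dv}
\end{equation}
Each probe is a nonzero linear form in a pair $(a_s,b_s+u)$, so its entropy deficit is at most that of the pair. Use (S1) in (\ref{eq:dv}), with $Z$ generated from $\psi_l(y)$. Then $\psi_l(y)$ satisfies (\ref{eq:two}) with slack $g_0+\eps/4$. The first part of Lemma~4 gives
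\[
 f_{\psi_l(y)}(\alpha)\ge\alpha-\alpha^2/2-(g_0+\eps/4)/(2T).
\]
Thus $J(y)\ge J_0+g_0/2-\eps/8$. Suppose that $J(y)<J_0+\eps/4$. Then $g_0\le3\eps/4$, and every probe satisfies both (\ref{eq:two}) and (\ref{eq:low}) with parameter $\eps$.

Take $\eps\le(\alpha/3)^8$ and put $\omega=\eps^{1/64}$. In the rest of this proof, implied constants are computable from the constraints and do not depend on $\eps$, $V$ or $y$. Apply Lemma~4 to each probe $\psi$, obtaining a matching $M_\psi$. Let $Z$ collect the resulting variables. Then $H(Z)=O(\omega N)$.

\emph{The matchings of one colour agree.} Let $\psi=a_s$ and $\psi'=b_s+u$. Revealing both vectors in (\ref{eq:dv}) gives $H(\psi(y),\psi'(y))\ge(1-\eps)N$. The third probe of the triple gives $H((\psi+\psi')(y)\mid Z)\le N/2+O(\omega N)$. Hence
\[
 H\big(\psi(y)\mid(\psi+\psi')(y),Z\big)\ge N/2-O(\omega N).
\]
Under this conditioning, $\psi(y)$ is determined by one bit on each component of $M_\psi\cup M_{\psi'}$. A component is a common edge, or contains a vertex missed by one of the matchings, or has at least four vertices. If there are $n_2$ common edges, the expected number of components is at most $\E[n_2+(N-2n_2)/4]+O(\omega N)$. Therefore $\E n_2\ge N/2-O(\omega N)$.

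Complete each $M_{a_s}$ to a perfect matching. This gives a $\Sigma$-graph determined by $Z$. Call an $s$-edge \emph{sound} if it belongs to $M_{b_s+u}$ for every $u$ in (\ref{eq:probe}). Across a sound edge, $Z$ determines the difference of every passenger carried by $s$. The expected number of unsound edges is $O(\omega N)$.

\emph{Few components are large.} Fix a constraint. Let $n_1$ vertices lie in $\Gamma$-components with more than $D$ vertices. Append their values of $u_\Gamma$ to $Z$. This costs at most one bit per component and one bit per unsound edge. Use (S2) at these vertices. Then (\ref{eq:dv}) gives
\[
 \E n_1/D\le\E n_1/(D+1)+O(\omega N),
\]
so $\E n_1=O(\omega N)$.

\emph{Few components are obstructions.} Let $q$ components be isomorphic to $O$, with sides preserved. Choose isomorphisms as functions of $Z$. Append to $Z$ the parity in (S3) at every vertex of these components. If all edges of a component are sound, $Z$ already determines the sum of its parities. Hence (\ref{eq:dv}) gives
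\[
 (|O|-1/2)\E q\le(|O|-1)\E q+O(\omega N),
\]
so $\E q=O(\omega N)$.

The expected number of bad vertices is thus $O(\omega N)$. For a computable choice of $\eps$ it is less than $\delta_0N$. This contradicts Lemma~3.\done

\section{One menu that runs every check}
The menu has one level for each probe and a final level for the scores. Extra fields make it unprofitable to mix levels within a batch.

\paragraph{Parameters.} Let the integer $K$ bound the absolute values of all finite scores. Put $\eps_1=\eps/(24T)$ and $Q=\lceil6T/\eps_1^3\rceil$. Let $n\ge(2TQ^2)^3$ be a multiple of $(4T)^Q$, to be chosen last. Fix sets $I_1,\ldots,I_Q\subseteq[n]$ of density $\alpha$ that are independent events under the uniform law on $[n]$. Set
\[
 C=2n(d+K+2),\qquad \rho_l=(T+2-l)C\quad(0\le l\le T+1),\qquad P=2(T+1)\rho_0 .
\]
Let $\Omega$ consist of $n$ left and $n$ right positions, and let $\mathfrak S=S_n\times S_n$. For $\sigma=(\sigma^{\rm L},\sigma^{\rm R})\in\mathfrak S$, \emph{mask $i$} consists of the left positions $\sigma^{\rm L}(I_i)$ and the right positions $\sigma^{\rm R}(I_i)$.

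\paragraph{Facts and pool.} A fact is a tuple
\[
 (y,\sigma,w_1,\ldots,w_{T+1},z)\in Y^\Omega\times\mathfrak S\times\prod_{l=1}^{T+1}\F^{2\rho_l}\times\F^P .
\]
The pool parameter is $k=|\mathfrak S|\,2^{P+\rho_1+\cdots+\rho_{T+1}}$.

\paragraph{Questions.} A question of level $l\in[T+1]$ names values for $w_1,\ldots,w_{l-1}$ and an \emph{option}.
\begin{itemize}
\item For $l\le T$ an option is an index $i\in[Q]$. Its \emph{view} is mask $i$ together with the values of $\psi_l(y)$ on that mask. Its bonus is $\tau=0$.
\item For $l=T+1$ an option is a permitted score $\kappa_v$ for each $v\in\Omega$ and an integer bonus $\tau$ with $|\tau|\le2nK$. It requires $\sum_v\kappa_v(y_v)\ge\tau$. Its view is $y$.
\end{itemize}
The question also names $\rho_0-\rho_l+\tau$ bits of $z$. This number lies between $0$ and $\rho_0$. If a named value is wrong or the requirement fails, the answer is $\bot$. Otherwise the answer consists of $w_l$, the view and the named bits of $z$. The menu contains every such question.

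Translations of $y,w,z$ permute the questions up to relabeling. So do the elements of $\mathfrak S$, acting on the positions of $y$ and by left multiplication on $\sigma$. Together they are transitive, so the game is homogeneous. Define
\[
 \theta_0=\log k-\rho_0-\frac{2n\,(Th(\alpha)+J_0)}{T+1}.
\]

\subsection{Achievability when the machine halts}
Take $V$ and $B$ from Proposition~5. Put $t=|V|/2$ and number each side by $[t]$. Use $n$ independent copies of $B$. Copy $u$ places its $j$th left and right vertices at the $u$th left and right positions of record $j$. The uniform law on the resulting space $B^n$ still has $G=0$.

\paragraph{The masks.} Let $\Theta\subseteq\mathfrak S^t$ consist of the tuples with
\[
 |\sigma_j^{\rm L}(I_i)\cap\sigma_{j'}^{\rm R}(I_{i'})|\ge\alpha^2n-n^{2/3}
\]
for all $i,i'$ and every edge $(j,j')$ of every probe's matching. Fix the left permutations. Each right permutation faces at most $TQ^2$ conditions. By Chebyshev's inequality each fails with probability at most $n^{-1/3}$. Hence $|\Theta|\ge2^{-t}|\mathfrak S|^t$.

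Suppose all records use one level $l\le T$, with arbitrary options. There are at most $2^{2nth(\alpha)}$ tuples of masks. Each exposes $2\alpha nt$ probe values, which include at least $t(\alpha^2n-n^{2/3})$ matched pairs. On $B^n\times\Theta$ the views therefore take at most $2^{t\beta_l}$ values, where
\[
 \beta_l=2n\big(h(\alpha)+\alpha-\alpha^2/2\big)+n^{2/3}\qquad(l\le T).
\]
Put $\beta_{T+1}=t^{-1}\log|B^n|$. Suppose any set of records uses level $T+1$. Since $G=0$, Markov's inequality shows that at most $2^{t\beta_{T+1}-\sum_j\tau_j}$ members of $B^n$ meet all their requirements. Every $\beta_l$ lies in $[0,C]$.

\paragraph{The support.} Put $\lambda=T\beta_1/(T+1)$ and $r_l=\lfloor\rho_l+\lambda-\beta_l\rfloor$. Then $0\le r_l\le2\rho_l$. There is a subspace $\mathcal C_l\subseteq(\F^{2\rho_l})^t$ of dimension $r_lt$ in which prescribing the values on any $qt$ records leaves at most
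\begin{equation}
 2^{t+1}\,2^{t(r_l-2\rho_lq)_+}\label{eq:code}
\end{equation}
words. Indeed, in a random subspace the expected number of words vanishing on those records is at most $2\cdot2^{t(r_l-2\rho_lq)_+}$. Normalize these counts and sum over the $2^t$ sets of records.

Take
\[
 A=B^n\times\Theta\times\mathcal C_1\times\cdots\times\mathcal C_{T+1}\times\F^{Pt}.
\]
Since $\sum_{l=1}^{T+1}(\lambda-\beta_l)=-\beta_{T+1}$, we have $\log k-(T+2)\le t^{-1}\log|A|\le\log k$.

\paragraph{Why mixing levels does not help.} Fix any batch. At a cost of $2^t$, also fix the set of records that answer $\bot$. Let their fraction be $p_\bot$. Let $p_l$ be the fraction of all records that use level $l$ and do not answer $\bot$. Put $q_l=\sum_{l'>l}p_{l'}$. The field $w_l$ is prescribed on $q_lt$ records. Let $j$ be the least level with $2\rho_jq_j\le r_j$. It exists because $q_{T+1}=0$.

We count the answers field by field. Each bound is a logarithm divided by $t$, up to a total error $O(T)$.
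\begin{itemize}
\item By (\ref{eq:code}), the fields $w_l$ with $l<j$ contribute nothing, and $w_j$ contributes at most $r_j-2\rho_jq_j$.
\item A field $w_l$ with $l>j$ contributes at most $2\rho_lp_l$.
\item The views and the bonuses together contribute at most $\beta_j+C(1-p_j)$. Records of level $j$ obey the bounds above, and each other record adds at most $C$ bits.
\item Apart from the bonuses, $z$ contributes $\sum_lp_l(\rho_0-\rho_l)$.
\end{itemize}
Add these terms and use $r_j+\beta_j\le\rho_j+\lambda$. The sum is at most
\[
 \rho_0+\lambda+p_\bot\big(C-(\rho_0-\rho_j)\big)+\sum_{l\ne j}p_l\big(C-|\rho_l-\rho_j|\big)\ \le\ \rho_0+\lambda .
\]
Thus $t^{-1}\log L(A)\le\rho_0+\lambda+O(T)$. Lemma~2 gives
\begin{equation}
 \Lambda\ge\theta_0-n^{2/3}-O(T).\label{eq:yes}
\end{equation}

\subsection{Converse when the machine does not halt}
We use two standard inequalities. The first is Shearer's inequality [17] for deficits. If a string of $m$ bits has entropy $m-\Delta$, and an independent random set contains each position with probability at most $q$, then the expected entropy deficit on that set is at most $q\Delta$. The second is Marton's inequality [18]. A law on $\{0,1\}^N$ at relative entropy $\delta$ from a product law can be coupled with it at expected Hamming distance at most $\sqrt{N\delta}$.

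Let $|A|\le k^t$. Sort the fibres of $A$ over $(y,w)$ into dyadic size classes. Keep the heaviest class and trim its fibres to a common size. This cannot increase $L(A)$, and it reduces $\log|A|$ by at most $1+\log(1+t\log k)=o(t)$. We may therefore assume that every nonempty fibre has size $(|\mathfrak S|2^P)^t2^{-\Delta}$ for one $\Delta\ge0$. For a uniform element $(y,\sigma,w,z)$ of $A$,
\begin{equation}
 H(y,w)-\Delta=\log|A|-t\log k+t\sum_{l=1}^{T+1}\rho_l .\label{eq:size}
\end{equation}
Put $N=2nt$ and $w^-=(w_1,\ldots,w_T)$. Regard $y$ as a vector on $N$ vertices. The readers below name their bits of $z$ uniformly at random. Each bit is named with probability at most $\rho_0/P=1/(2T+2)$.

\paragraph{One mask is almost an independent erasure.} Let $U_i$ be the union of mask $i$ over the $t$ records. The standard lower bound on a multinomial coefficient shows that, for uniform $\sigma$, the tuple $(U_1,\ldots,U_Q)$ is uniform with entropy at least $QNh(\alpha)-2^{Q+1}t\log(n+1)$. On $A$, its entropy given $(y,w)$ is smaller by at most $\Delta$. By subadditivity some $U=U_i$ satisfies
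\[
 \delta:=Nh(\alpha)-H(U\mid y,w)\le\big(\Delta+2^{Q+1}t\log(n+1)\big)/Q .
\]
Since $|U|=\alpha N$, the number $\delta$ is the mean relative entropy of $U$, given $(y,w)$, from the product law of density $\alpha$. Marton's inequality gives a set $S$ with that product law, independent of $(y,w)$, such that $e:=\E|S\triangle U|/N\le\sqrt{\delta/N}$.

Describing $S\triangle U$ and the probe values on it costs at most
\[
 N(h(e)+e)\le3N(\delta/N)^{1/4}\le3\eps_1N+3\delta/\eps_1^3
\]
bits. Sum over the probes and use the choices of $\eps_1$ and $Q$. We obtain
\begin{equation}
 \sum_{l\le T}H\big(U,\psi_l(y)_U\mid w^-\big)\ge TNh(\alpha)+\sum_{l\le T}H\big(\psi_l(y)_S\mid S,w^-\big)
 -\frac{\eps N}8-\frac\Delta2-2^Qt\log(n+1).\label{eq:mask}
\end{equation}

\paragraph{Levels $l\le T$.} Use this level and option $i$ on every record. The reader may name any values of $w_1,\ldots,w_{l-1}$, so $\log L(A)$ is at least the entropy of the answers given these fields. The deficit of $z$ given $(y,\sigma,w)$ is at most $\Delta$. The chain rule and Shearer's inequality give
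\begin{equation}
 \log L(A)\ge H(w_l\mid w_1,\ldots,w_{l-1})+H\big(U,\psi_l(y)_U\mid w^-\big)+t(\rho_0-\rho_l)-\frac\Delta{2T+2}.\label{eq:level}
\end{equation}

\paragraph{The final level.} Fix a value of $w^-$. The pair $(y,w_{T+1})$ is uniform on a set of some size $m$. Choose scores attaining $G$ for this conditional law of $y$. In each record,
\[
 2^{\sum_v\kappa_v}\le\sum_{|\tau|\le2nK}2^{\tau+1}\mathbf 1\Big[\sum_v\kappa_v\ge\tau\Big].
\]
Hence there are bonuses for which at least $m\,2^{G-\sum_j\tau_j}(8nK+2)^{-t}$ pairs meet every requirement. Distinct pairs give distinct answers. In the fibre of each pair, $z$ has deficit at most $\Delta$. By Shearer's and Jensen's inequalities, the expected number of patterns on the named bits in that fibre is at least $2^{t(\rho_0-\rho_{T+1})+\sum_j\tau_j-\Delta/(2T+2)}$.

Multiply the two counts, take logarithms and average over $w^-$. Write $\E G$ and $\E J$ for averages over the conditional laws of $y$ given $w^-$. Then
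\begin{equation}
 \log L(A)\ge H(y,w_{T+1}\mid w^-)+\E G+t(\rho_0-\rho_{T+1})-\frac\Delta{2T+2}-t\log(8nK+2).\label{eq:last}
\end{equation}

\paragraph{The sum over levels.} Add (\ref{eq:level}) for all $l\le T$ to (\ref{eq:last}). The leading entropy terms sum to $H(y,w)$. Substitute (\ref{eq:mask}) and (\ref{eq:size}) to get
\[
 (T+1)\log L(A)\ge\log|A|-t\log k+(T+1)t\rho_0+N\big(Th(\alpha)+\E J-\eps/8\big)-O(t\log n).
\]
The implied constant is computable from $Q$ and $K$. Proposition~5 gives $\E J\ge J_0+\eps/4$. The resulting upper bound on $\log|A|-\log L(A)$ increases with $|A|$, and $|A|\le k^t$. Lemma~2 therefore gives
\begin{equation}
 \Lambda\le\theta_0-\frac{\eps n}{4(T+1)}+O(\log n).\label{eq:no}
\end{equation}

\lead{Proof of Theorem 1} The numbers $T,\eps,K,Q$ and the constants in (\ref{eq:yes}) and (\ref{eq:no}) are computable from $\mathcal M$ and do not depend on $n$. Choose $n$ so that the right side of (\ref{eq:yes}) exceeds that of (\ref{eq:no}) by at least $g+2$. Approximating these two numbers yields a suitable integer $\theta$. The facts and the menu can be listed explicitly.\done

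\section{Scope, prior results and limits of the construction}
\lead{What the theorem covers} The source is uniform and memoryless. There is one recorder and one reader, the answers are noiseless, and recovery is exact. The reader submits a single batch. The theorem makes no claim about readers who choose later questions from earlier answers. The alphabet grows with the machine and with the requested gap, so the hardness is additive and not relative.

\lead{Relation to prior work} The receipt model and the orbit construction in Lemma~2 come from [1]. Theorem~5 of that paper scores the amplification caused by the receipt. We use absolute identification probability, as [1] does for receipt-dependent readers. Guessing exponents for the Shannon cipher system without chosen questions have single-letter formulas [10,11]. The quantity $L(A)$ is a version, for general menus, of the largest trace of a set system [12].

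Uncomputable capacities are known for channels with memory [7]. Exact feasibility is undecidable for network coding [8] and for limits of entropy functions [9]. The closest precedent is the recent proof that quantum capacity is uncomputable [5], which also converts the gap for subgroup tests into a gap between rates. That gap [2,3] builds on $\mathrm{MIP}^*=\mathrm{RE}$ [4]. Gaussian networks are treated in [6], which also reviews recent results for discrete multi-user channels. We know of no earlier result of this kind for a guessing exponent. Here the only available constraints are the size of a support and the sizes of its images, and every recordwise mixture of questions must be controlled.

\lead{Origin of the tools} Condition (\ref{eq:two}) is an approximate entropy form of Finner's inequality [13] for variables that are read twice. The derivative of $f_\xi$ is the extrinsic information function of coding theory [14]. Conditioning on a random sample follows the pinning method [15]. The step from low total influence to degree-one structure is in the spirit of [16]. The use of symmetric groups to make an entropy problem homogeneous goes back to [19]. The contributions of this paper are the stability statement of Lemma~4, the checks of Proposition~5 and the menu of Section~6.

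\lead{What remains open} The menus are built for the reduction. Particular small menus, including the coordinate questions of [1], may still have explicit exponents. We also do not exhibit one game whose exponent is a noncomputable real number. Theorem~1 excludes a method that works for all homogeneous games.

\end{document}
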